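## IDENTIFIABILITY OF GAUSSIAN MIXTURES WITH LOCATION-DEPENDENT VARIANCE: A TOPOLOGICAL CRITERION

Claude

*Autonomous unpublished manuscript*

Continuous mixtures of the Gaussian laws $N(y,v(y)I)$, $y\in D\subset\mathbb R^p$, are considered, where $v$ is smooth and bounded away from zero. Let $D$ be compact and without holes, and let $v$ have finitely many critical values on $D$. It is proved that the mixing distribution is identifiable if and only if no regular contour of $v$ surrounds another contour of the same level. For $p=1$ the condition is that no regular level is attained three times. On the same domains an unknown $v$ is identified together with any nowhere smooth mixing distribution, within the class of functions whose Hessian has a negative eigenvalue at each critical point. For $D=\mathbb R^p$, when $p=1$ or $v$ has a limit at infinity, the mixing distribution is identifiable if and only if no set $\{v>s\}$ has a bounded component.

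*Key words and phrases.* Identifiability, Gaussian mixtures, heteroscedastic deconvolution, Fredholm equations, null controllability.

**1. Problem statement.** A random vector $Y$ is observed through Gaussian noise whose variance depends on $Y$. We ask when the law of the observation determines the law of $Y$, and when it also determines the variance function.

The observation has density

$$(1.1)\quad (T_v\mu)(x)=\int_D g_{v(y)}(x-y)\,\mu(dy),\qquad g_t(x)=(2\pi t)^{-p/2}e^{-|x|^2/2t}.$$

Here $D\subset\mathbb R^p$ is closed, $\mu$ is the law of $Y$, and $v$ belongs to the class $\mathcal V$ of $C^\infty$ functions on $\mathbb R^p$ with positive infimum. This is the model of Bruni and Koch [2], with isotropic covariance and with the mean taken as the index.

Analytically, (1.1) is a Fredholm equation of the first kind. For constant $v$ the Fourier transform shows that its solution is unique, but this argument does not extend to variable $v$. Statistically, (1.1) is the basic model of heteroscedastic measurement error. Injectivity of such operators is a hypothesis of identification theorems like that of Hu and Schennach [6]. Among the applications proposed in [2] are flow cytometry ($p=1$) and the restoration of blurred pictures ($p=2$).

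Gaussian mixtures with unrestricted means and variances are not identifiable [13], and this remains so on every parameter set with interior [8]. Bruni and Koch asserted identifiability for compact smooth families, even with unknown mean and variance functions. Nguyen and Nguyen [10] showed that the assertion is false.

The theory in [10] concerns $p=1$ and compact parameter sets. It describes the null space through the exit distributions of a space-time Brownian motion. It proves identifiability for quasiconvex and for certain single-peaked $v$, and it exhibits a nonidentifiable smooth graph and a nonidentifiable set with three branches. For a general $v$, that description still requires deciding whether a signed combination of exit distributions can cancel exactly on part of a boundary.

We decide this question in every dimension, for the functions specified below. Say that a compact set $D$ has *no holes* if its complement has no bounded component.

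1. Let $D$ be compact with no holes, and let $v$ have finitely many critical values on $D$, as analytic functions and Morse functions do. Then $\mu$ is identifiable exactly when the regular contours of $v$ are not nested (Theorem 1). The size of the variations of $v$ plays no role.

2. On the same domains, let $v$ be unknown, in the class of functions whose Hessian has a negative eigenvalue at every critical point. Then $(v,\mu)$ is identified whenever $\mu$ is nowhere smooth, with no restriction on the competing mixing distribution (Theorem 2). Thus, on this class, the conclusion of [2] holds for a residual set of $\mu$.

3. Let $D=\mathbb R^p$, and suppose that $p=1$ or that $v$ has a limit at infinity. Then $\mu$ is identifiable exactly when no set $\{v>s\}$ has a bounded component (Theorem 3). For instance, identifiability fails for $v(y)=1+\varepsilon e^{-|y|^2}$, however small $\varepsilon>0$ is.

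Section 2 contains the tools. As in [10], the variance is treated as reversed time in a heat equation. The new step is to treat the two sides of the graph of $v$ differently. Above the graph, heat is eventually absorbed by the graph. Below it, heat has to be extinguished exactly. Null controllability achieves this when contours are nested, and backward uniqueness forbids it when they are not.

Section 3 contains the three theorems. Section 4 discusses the hypotheses of Theorem 2, the role of angles at infinity, and general curves in the scalar case.

**2. Notation and preliminary results.** We write $\mathcal M(D)$ for the finite signed measures on $D$ and $\mathcal P(D)$ for the probability measures. If $T_v\mu=0$, then $\mu(D)=0$. Hence $T_v$ is injective on $\mathcal P(D)$ if and only if it is injective on $\mathcal M(D)$.

Let $D$ be compact with no holes; for $p=1$ this means that $D$ is an interval. A level $s$ is *regular* if $\nabla v\ne0$ on $D\cap\{v=s\}$ and, when $p=1$, $s$ is not the value of $v$ at an endpoint of $D$. An *island* of level $s$ is a component of $\{y\in\mathbb R^p:v(y)>s\}$ contained in $D$. A *lake* of level $s$ is a component of $\{y\in\mathbb R^p:v(y)<s\}$ contained in $D$.

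**DEFINITION.** The function $v$ is *nested* on $D$ if, at some regular level, an island and a lake have a common boundary point.

For $p=1$ this says that some regular level is attained at three or more points of $D$.

For $p\ge2$, call the components of $D\cap\{v=s\}$ *contours*. Then $v$ is nested if and only if, at some regular level, a contour which is a closed hypersurface surrounds another contour. Indeed, a touching island and lake share a closed contour $\Gamma$. By the Jordan–Brouwer theorem one of them lies outside $\Gamma$, and its outer boundary $\Gamma'$ surrounds $\Gamma$. Conversely, the inside of a closed contour $\Gamma'$ lies in $D$, since $D$ has no holes. So the two sides of a contour inside $\Gamma'$ belong to an island and a lake.

The *lift* of $\mu$ is its image under $y\mapsto(y,v(y))$. The regions above and below the graph of $v$ are

$$A_v=\{(x,s):s>v(x)\},\qquad B_v=\{(x,s):s<v(x)\}.$$

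Put $g_t=0$ for $t\le0$, and

$$H=-\partial_s-\tfrac12\Delta,\qquad H^*=\partial_s-\tfrac12\Delta .$$

The operators $\nabla$ and $\Delta$ act on the space variable only. Let $\nu$ be a finite signed measure on $\mathbb R^p\times[s_*,\infty)$, where $s_*>0$. Its *potential* is

$$(2.1)\quad u(x,s)=\int g_{r-s}(x-y)\,\nu(dy,dr).$$

We have $Hu=\nu$ and $\|u(\cdot,s)\|_1\le|\nu|\{r>s\}$. Off $\operatorname{supp}\nu$, the function $u$ is smooth, and analytic in $x$. The mixture defined by $\nu$ is $u(\cdot,0)$, and $\nu$ is called *null* if this mixture vanishes.

Lemmas 1 and 3 extend the support and exit principles of [10] to the form needed here.

**LEMMA 1.** *Let $\nu$ be null, with potential $u$.*

(i) *$u=0$ for $s<s_*$.*

(ii) *If $\nu$ has compact support contained in $\{|y|\le R\}$, then $u=0$ for $|x|>R$.*

(iii) *Let $U\subset\mathbb R^p$ be open and connected, with $U\times\{s\}$ disjoint from $\operatorname{supp}\nu$. If one point of $U\times\{s\}$ lies outside $\operatorname{supp}u$, then all do.*

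PROOF. Since $\nu$ is null, the Fourier transform of $u(\cdot,s)$ has two expressions:

$$\hat u(\zeta,s)=\int_{r>s}e^{-i\zeta\cdot y-(r-s)\zeta\cdot\zeta/2}\,d\nu=-\int_{r\le s}e^{-i\zeta\cdot y-(r-s)\zeta\cdot\zeta/2}\,d\nu .$$

The second gives (i). In case (ii) both are entire in $\zeta$. Use the first when $\operatorname{Re}(\zeta\cdot\zeta)\ge0$ and the second otherwise. This gives $|\hat u|\le\|\nu\|e^{R|\operatorname{Im}\zeta|}$, and the Paley–Wiener–Schwartz theorem applies.

For (iii), any path in $U$ has a connected neighborhood $U'$ such that $U'\times(s-\varepsilon,s+\varepsilon)$ misses $\operatorname{supp}\nu$ for some $\varepsilon>0$. Apply analytic continuation at each level close to $s$. $\square$

**LEMMA 2.** *Let $z=(y,v(y))$ with $\nabla v(y)\ne0$. Suppose that, near $z$, the function $u$ is integrable and $Hu$ is a measure carried by the graph of $v$. Suppose also that $z$ is a limit of points $(x,v(y))$ outside $\operatorname{supp}u$.*

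*Then, near $z$, $u$ vanishes on one side of the graph. On the other side it is $C^\infty$ up to the graph, with zero boundary values. Moreover $Hu$ is there the lift of the smooth density $\pm\frac12\nabla v\cdot\nabla u$.*

PROOF. Since $\nabla v(y)\neq0$, the point $z$ has a neighborhood in which each side of the graph has connected horizontal sections. Analyticity in $x$ gives the first assertion.

On the other side choose a small domain $Q$ with two properties. Its lateral boundary coincides with the graph near $z$, and a diffeomorphism preserving $s$ maps it onto a cylinder with smooth base. For $h\in C_c^\infty(Q)$, solve $H^*\psi=h$ in $Q$ with zero values on the lateral boundary and the bottom. The solution is smooth on $\bar Q$. The $W^{2,1}_q$ estimates and embedding theorems [7] give

$$(2.2)\quad \|\psi\|_{q_2}+\|\nabla\psi\|_{q_2}\le C\|h\|_{q_1},\qquad 1<q_1<\infty,\quad 0\le \frac1{q_1}-\frac1{q_2}<\frac1{p+2}.$$

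Let $\chi$ be a cutoff function with small support, equal to 1 near $z$. A smooth extension of $\chi\psi$ is a test function vanishing on the graph. Hence $\int_Q uH^*(\chi\psi)=0$, that is,

$$(2.3)\quad \int_Q\chi u\,h=\int_Q u\,(\nabla\chi\cdot\nabla\psi-\psi H^*\chi).$$

By (2.2) and duality, $u\in L^{q_2'}$ near $z$ implies $u\in L^{q_1'}$ in a smaller neighborhood, where primes denote conjugate exponents. Starting from $L^1$, finitely many steps give $u\in L^2$.

Now (2.3) is the transposed form of a Dirichlet problem for $H$ whose source is an $L^2$ function plus the divergence of an $L^2$ field. The energy solution of that problem satisfies the same identity for every $h$, so it equals $\chi u$. Boundary regularity for energy solutions [7] gives the second assertion. The third follows by integration by parts. $\square$

Let $W$ be a standard Brownian motion in $\mathbb R^p$. From $z=(y,r)$ we start the process $Z_t=(y+W_t,r-t)$, whose generator is $-H^*$. See [3] for the associated potential theory.

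Suppose $r=v(y)$, and let $t\downarrow0$. If $\nabla v(y)\ne0$, the probabilities of $Z_t\in B_v$ and $Z_t\in A_v$ both tend to $1/2$. Otherwise they tend to $P(\xi^TS\xi>-2)$ and $P(\xi^TS\xi<-2)$, where $S$ is the Hessian of $v$ at $y$ and $\xi$ is standard normal. Blumenthal's zero–one law therefore gives, almost surely:

(2.4) From every point of the graph, $Z$ visits $B_v$ at arbitrarily small times.

(2.5) If $\nabla v(y)\ne0$, or if $S$ has a negative eigenvalue, $Z$ also visits $A_v$ at arbitrarily small times.

**LEMMA 3.** *Let $\nu$ be null, with potential supported in a closed set $F\subset\{s\ge0\}$. Put $\tau=\inf\{t>0:Z_t\notin F\}$. Then, for every bounded continuous $k$,*

$$(2.6)\quad \int E_z\,k(Z_\tau)\,\nu(dz)=0 .$$

*In particular, $\nu=0$ if $P_z(\tau=0)=1$ for $|\nu|$-almost every $z$.*

PROOF. Let $\tau_\varepsilon$ be the exit time from the open $\varepsilon$-neighborhood $F^\varepsilon$ of $F$. The function $\psi(z)=E_zk(Z_{\tau_\varepsilon})$ is bounded and solves $H^*\psi=0$ in $F^\varepsilon$. Its gradient is therefore bounded on $F$. Since $u$ and $\nu$ are supported in $F$,

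$$\int\eta\psi\,d\nu=\int u\,(\psi H^*\eta-\nabla\eta\cdot\nabla\psi),\qquad\eta\in C_c^\infty .$$

Take $\eta=\eta_0(|x|/R_1)\,\eta_0(s/R_2)$, with $\eta_0\in C_c^\infty(\mathbb R)$ equal to 1 on $[-1,1]$. As $R_1\to\infty$, the terms containing space derivatives of $\eta$ tend to zero. The remaining term is at most $C|\nu|\{r>R_2\}$ in absolute value. Letting $R_2\to\infty$ gives $\int\psi\,d\nu=0$.

Finally, $\tau_\varepsilon\downarrow\tau$ for starting points in $F$, and bounded convergence gives (2.6). $\square$

The next two lemmas produce null measures. The first uses the classical sweeping of a measure onto a space-time barrier, as in [11].

**LEMMA 4.** *Let $\rho$ be a signed measure with a bounded integrable density, whose support lies in $A_v$ and is bounded in $s$. Let $\tau$ be the time at which $Z$ first meets the graph of $v$, and put*

$$\hat\rho=\int P_z(Z_\tau\in\cdot\,)\,\rho(dz).$$

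*Then $\rho$ and $\hat\rho$ have the same potential on $B_v$, and in particular the same mixture. Moreover $\hat\rho$ is the lift of a locally bounded density.*

PROOF. Fix $(x,s)$ and let $k(y,r)=g_{r-s}(x-y)$. Away from $(x,s)$ this function is smooth and $H^*k=0$. Hence $k(Z_t)$ is a nonnegative local martingale. If $(x,s)\in B_v$, it is bounded up to time $\tau$, and optional stopping gives the first assertion.

For the second we may assume $\rho\ge0$. Let $w$ be the potential of $\rho-\hat\rho$. By the supermartingale inequality, $w$ lies between 0 and the potential of $\rho$, which is bounded. Also $w=0$ on $B_v$, and $Hw=-\hat\rho$ near the graph. Let $\hat\mu$ be the measure whose lift is $\hat\rho$. The following estimates are uniform for $y$ in a compact set.

On $\{\nabla v\ne0\}$, Lemma 2 shows that $\hat\mu$ has the continuous density $\frac12|\nabla v||\nabla w|$. Suppose that $\delta=|\nabla v(y)|$ is small. Rescale about $(y,v(y))$, dividing space by $\delta$ and levels by $\delta^2$. The new graph has slope 1 at the origin and bounded second derivatives. It is therefore touched from below by a space-time ball of fixed radius, with normal at $45^\circ$ to the vertical. The usual exterior ball barrier bounds the rescaled gradient of $w$ at the origin. Thus $|\nabla w(y,v(y))|\le C/\delta$, and the density is locally bounded.

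If $\nabla v(y)=0$, the graph over the ball $\{|x-y|<\delta\}$ lies in a box of width $2\delta$ and height $C\delta^2$. Testing $Hw=-\hat\rho$ with a bump function adapted to this box gives $\hat\mu\{|x-y|<\delta\}\le C\delta^p$ for small $\delta$. So on the critical set, too, $\hat\mu$ is locally dominated by a multiple of Lebesgue measure. $\square$

We use the following null controllability theorem of Fursikov and Imanuvilov [5]. Consider a uniformly parabolic second order equation with smooth, possibly time-dependent coefficients on a bounded connected smooth domain, with zero Dirichlet data. Then any $L^2$ initial state can be driven exactly to zero, in any given positive time, by an $L^2$ source supported in any given nonempty open subset.

Given a smooth family $\Phi_s$, $a\le s\le b$, of diffeomorphisms of $\mathbb R^p$, write

$$[X]=\{(\Phi_s(x),s):x\in X,\ a<s<b\}.$$

**LEMMA 5.** *Let $0<a<b$. Let $I$ be a bounded connected smooth domain and $\Gamma$ a component of $\partial I$. Let $J$ be an open set, disjoint from $\bar I$, which contains an outer collar of $\Gamma$. Then there is a null measure $\kappa+\rho$ such that:*

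(i) *$\rho$ has a smooth density with compact support in $[J]$;*

(ii) *$\kappa$ has a smooth compactly supported density on the hypersurface $[\partial I\setminus\Gamma]$, and $\kappa\ne0$ if $\partial I\ne\Gamma$;*

(iii) *the potential of $\kappa+\rho$ vanishes for $s\notin(a,b)$, but does not vanish identically on $[I]$.*

PROOF. Let $\Omega$ be the union of $I$, $\Gamma$ and a thin outer collar of $\Gamma$ in $J$. Let $\omega$ be the outer third of the collar. Pulling back by $\Phi_s$ turns $H$ on $[\Omega]$ into an operator covered by the theorem just quoted, with time $-s$.

Solve $H\varphi_0=h$ in $[\Omega]$, with zero lateral data and zero data at $s=b$. Choose the source $h$, supported in $[\omega]$, in two stages. On a first subinterval of $(a,b)$ take it smooth, nonnegative and nonzero. Then $\varphi_0$ becomes positive in the interior, and its normal derivative becomes nonzero by Hopf's lemma. On a lower subinterval take a control which drives $\varphi_0$ to zero. Extend $\varphi_0$ by zero to all lower levels. Away from the closure of $[\omega]$, it is smooth up to the lateral boundary.

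Multiply $\varphi_0$ by a cutoff which equals 1 on $I$ and near $\Gamma$, and equals 0 on the outer half of the collar, transported by $\Phi_s$. Extend the product $\varphi$ by zero. It is continuous and compactly supported, so it is the potential of $H\varphi$, and $H\varphi$ is null. The cutoff contributes $\rho$ to $H\varphi$. The jump of the normal derivative along $[\partial I\setminus\Gamma]$ contributes $\kappa$. $\square$

**3. Main results.** We begin with a known variance function.

**THEOREM 1.** *Let $D\subset\mathbb R^p$ be compact with no holes, and let $v\in\mathcal V$ have finitely many critical values on $D$. Then $T_v$ is injective on $\mathcal P(D)$ if and only if $v$ is not nested on $D$.*

*If $v$ is nested, then the null space of $T_v$ contains an infinite-dimensional space of bounded densities on $D$. This holds even without the assumption on critical values.*

PROOF. (i) *Suppose that $v$ is nested.* Let an island $I$ and a lake $J$, of regular level $s_0$, share the boundary component $\Gamma$. Take a compactly supported vector field equal to $\nabla v/|\nabla v|^2$ near $\partial I\cup\partial J$, and let $\Phi_s$ be its flow at time $s-s_0$. For $s$ near $s_0$, the sets $\Phi_s(I)$ and $\Phi_s(J)$ are components of $\{v>s\}$ and $\{v<s\}$.

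They are contained in $D$ for all $s$ in some interval $(a,b)$ close to $s_0$. For $p=1$ this holds because $s_0$ is not an endpoint value. For $p\ge2$, both $I$ and $J$ lie inside the outer boundary $\Gamma'$ of one of them, and the inside of $\Gamma'$ lies in $D$. It suffices to move $s$ in the direction in which $\Gamma'$ moves inwards.

Apply Lemma 5. The measure $\kappa$ is the lift of a bounded density on $D$, and $\rho$ is supported in $[J]\subset A_v$.

Start $Z$ at a point $(y,r)\in[J]$. Since $v=r$ on the boundary of the lake $\Phi_r(J)$, the process meets the graph before its space component leaves that lake. Hence the measure $\hat\rho$ of Lemma 4 is also the lift of a bounded density on $D$.

By Lemma 4, $\kappa+\hat\rho$ is null and has the same potential as $\kappa+\rho$ on $B_v$. Since $[I]\subset B_v$, it is not zero. Disjoint subintervals of $(a,b)$ give potentials whose restrictions to $B_v$ have disjoint supports. They therefore give linearly independent null measures.

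(ii) *Suppose that $v$ is not nested.* Let $\mu\in\mathcal M(D)$ satisfy $T_v\mu=0$, and let $u$ be the potential of its lift. It suffices to prove that

$$(3.1)\quad u=0\quad\text{on }B_v .$$

Indeed, (2.4) and Lemma 3, with $F=\{s\ge v(x)\}$, then give $\mu=0$.

We first record a consequence of Lemma 1.

(3.2) If a component $U$ of $\{v\ne s\}$ is not contained in $D$, then $U\times\{s\}$ is disjoint from $\operatorname{supp}u$.

To see this, join to $U$ a component of $\mathbb R^p\setminus D$ which it meets. The union is connected, unbounded and disjoint from $D\cap\{v=s\}$, so parts (ii) and (iii) of Lemma 1 apply.

Let $c$ be the supremum of the numbers $c'$ such that $u=0$ on $B_v\cap\{s<c'\}$. By Lemma 1(i), $c>0$. Suppose that $c<\infty$, and choose $c_1>c$ such that all levels in $(c,c_1)$ are regular. We shall prove that $u(x_0,b)=0$ whenever $c<b<c_1$ and $v(x_0)>b$. Since $u$ is continuous on $B_v$, this contradicts the definition of $c$.

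For $s\le b$, let $I_s$ be the component of $\{v>s\}$ containing $x_0$. These sets grow as $s$ decreases. By (3.2) we may assume that $I_b\subset D$. Put

$$a=\inf\{s\in(c,b]:I_s\subset D\}.$$

For $s$ slightly below $a$, the function $u(\cdot,s)$ vanishes on $I_s$. This follows from (3.2) if $a>c$, and from the definition of $c$ if $a=c$. By continuity,

$$(3.3)\quad u(\cdot,a)=0\quad\text{on }I_a .$$

If $a=b$ we are done, so let $a<b$.

For $a<s\le b$, the set $I_s$ is an island, and $\bar I_s\cap\{v\le b\}$ contains no critical point. The gradient flow thus shows that these islands form a smoothly moving family of smooth domains.

Since $v$ is not nested, no component of $\{v<s\}$ adjacent to $I_s$ is a lake. By (3.2) and Lemma 2, $u$ is smooth up to the moving boundary $\partial I_s$ and vanishes there. The maximum principle bounds $|u(\cdot,s)|$ on $I_s$ by its maximum on $I_b$ at level $b$. Hence (3.3) and bounded convergence give

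$$(3.4)\quad \int_{I_s}u(x,s)^2\,dx\to0\qquad\text{as }s\downarrow a .$$

We now use logarithmic convexity [1]. Put $t=b-s$, so that $u_t=\frac12\Delta u$, and let

$$M(t)=\int_{I_s}u^2,\qquad E(t)=\frac12\int_{I_s}|\nabla u|^2=-\int_{I_s}uu_t .$$

The boundary moves outwards with normal speed $V=1/|\nabla v|>0$, and on it $u_t=-V\partial_nu$. Consequently

$$M'=-2E,\qquad E'=-2\int_{I_s}u_t^2-\frac12\int_{\partial I_s}V|\nabla u|^2\le-2\int_{I_s}u_t^2 .$$

Since $E^2\le M\int_{I_s}u_t^2$, the quotient $E/M$ is nonincreasing as long as $M>0$. If $M(0)>0$, it follows that

$$M(t)\ge M(0)\exp\{-2tE(0)/M(0)\},\qquad 0\le t<b-a,$$

contrary to (3.4). Thus $M(0)=0$, and $u(x_0,b)=0$. This proves (3.1). $\square$

**REMARK.** In the nested case, any $\mu\in\mathcal P(D)$ with a density bounded away from zero on $D$ shares its mixture with an infinite-dimensional family of other densities. In the other case, the compactness argument of [2] shows that the inverse of $T_v$ on $T_v\mathcal P(D)$ is continuous from the sup norm to the weak topology.

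**REMARK.** The criterion is unchanged by a diffeomorphism of $\mathbb R^p$. It is also unchanged when $v$ is composed with a smooth function with nonvanishing derivative, whether increasing or decreasing. Here are three examples.

- For $p=1$ and $v=2+\sin y$, identifiability holds exactly when $D$ has length at most $2\pi$.
- For $p=2$ and $v=2+\sin y_1\sin y_2$, it holds on every disc, however many extrema the disc contains.
- For $v=1+(|y|^2-1)^2$, it holds on the ball $\{|y|\le R\}$ exactly when $R\le1$.

We turn to an unknown variance function. Let $\mathcal V_0(D)$ consist of the $v\in\mathcal V$ whose Hessian has a negative eigenvalue at every critical point in $D$. It contains the functions with no critical point in $D$, and those with $\Delta v<0$ on $D$.

Call $\mu\in\mathcal P(D)$ *nowhere smooth* if there is no open subset of $\mathbb R^p$ of positive $\mu$-measure on which $\mu$ has a $C^\infty$ density. Examples are the continuous densities which are nowhere $C^\infty$ on the set where they are positive, and all singular measures.

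The singular measures alone are residual in $\mathcal P(D)$. Indeed, the $\mu$ which give mass greater than $1-1/j$ to some open set of volume less than $1/j$ form a weakly open dense set, for every $j$.

**THEOREM 2.** *Let $D$ be compact with no holes, $v\in\mathcal V$ and $\tilde v\in\mathcal V_0(D)$. Let $\mu\in\mathcal P(D)$ be nowhere smooth, and let $\tilde\mu\in\mathcal M(D)$ be arbitrary. If*

$$T_v\mu=T_{\tilde v}\tilde\mu ,$$

*then $\mu=\tilde\mu$, and $v=\tilde v$ $\mu$-almost everywhere.*

PROOF. Let $\nu$ be the lift of $\mu$ by $v$ minus the lift of $\tilde\mu$ by $\tilde v$. It is null. Let $u$ be its potential, and let $s_*>0$ be a lower bound for both functions.

We first show that $u=0$ on $A_{\tilde v}$. By Sard's theorem it is enough to consider levels $s$ which are not critical values of $v$.

A lake of $\tilde v$ would contain a local minimum, so $\tilde v$ has no lakes. As in (3.2), every component of $\{\tilde v<s\}$ therefore lies in an unbounded connected open set $U$ disjoint from $D\cap\{\tilde v=s\}$. Near $U\times\{s\}$, the measure $\nu$ is just the lift of $\mu$.

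The set $U_0=\{x\in U:(x,s)\notin\operatorname{supp}u\}$ is open, and it is nonempty by Lemma 1(ii). Let $y\in U$ be a limit point of $U_0$. Suppose that $(y,s)\in\operatorname{supp}\nu$. Then $v(y)=s$, and Lemma 2 shows that $\mu$ has a smooth density near $y$. Since $\mu$ is nowhere smooth, it vanishes near $y$, which is a contradiction. So $(y,s)\notin\operatorname{supp}\nu$, and $y\in U_0$ by Lemma 1(iii). Hence $U_0=U$.

Thus $u$, and with it $\nu$, is supported in $F=\{0\le s\le\tilde v(x)\}$. In particular $\mu\{v>\tilde v\}=0$.

Apply Lemma 3 with $k(x,s)=\min\{1,(s_*-s)^+\}$. On the graph of $\tilde v$ over $D$, we have $\tau=0$ by (2.5), so $E_zk(Z_\tau)=0$. From a point $(y,s)$ with $0<s<\tilde v(y)$, the process has positive probability of staying in $F$ down to level 0. There $E_zk(Z_\tau)>0$. Since $\mu\ge0$, (2.6) forces $\mu\{v<\tilde v\}=0$.

So $v=\tilde v$ $\mu$-almost everywhere, and $\nu$ is carried by the graph of $\tilde v$ over $D$. The last assertion of Lemma 3 gives $\nu=0$, whence $\mu=\tilde\mu$. $\square$

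Finally we remove compactness. A *highland* of $v$ is a component of a nonempty set $\{v>s\}$ in $\mathbb R^p$.

We use the following theorem of Li and Šverák [9], which extends the half-space theorem of [4]. Let $C$ be an open circular cone of opening greater than $\theta_0=2\arccos(1/\sqrt3)\approx109.5^\circ$. Then a bounded solution of the heat equation in $C\times(0,T)$ which vanishes at time $T$ vanishes identically. No boundary condition is required. Adding a dummy variable gives the same statement for a half-line.

**THEOREM 3.** *Let $D=\mathbb R^p$ and $v\in\mathcal V$.*

(i) *If $v$ has a bounded highland, then $T_v$ annihilates a nonzero, integrable, locally bounded density.*

(ii) *If every highland contains a circular cone of opening greater than $\theta_0$ (a half-line when $p=1$), then $T_v$ is injective on $\mathcal M(\mathbb R^p)$.*

(iii) *Suppose that $p=1$, or that $v$ has a finite or infinite limit at infinity. Then $T_v$ is injective on $\mathcal P(\mathbb R^p)$ if and only if $v$ has no bounded highland.*

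PROOF. (i) Let $U$ be a bounded component of $\{v>s_0\}$. Note that $s_0\ge\inf v>0$. Choose $\delta>0$ with $s_0+4\delta<\sup_Uv$.

Fix $\gamma\in(1,2)$. Take a nonzero smooth $h\ge0$, supported in $[s_0+3\delta,s_0+4\delta]$, with $|h^{(j)}|\le C^{j+1}j!^\gamma$ for all $j$. Tychonoff's series [14]

$$w(x,s)=\sum_{j\ge0}(-2)^jh^{(j)}(s)\frac{x_1^{2j}}{(2j)!}$$

is a nonzero solution of $Hw=0$, and it vanishes at all levels outside that interval.

Let $\chi$ be smooth, equal to 0 below $s_0+\delta$ and to 1 above $s_0+2\delta$. Put

$$(3.5)\quad \varphi(x,s)=w(x,s)\,\chi(v(x))\,1_U(x),\qquad\rho=H\varphi .$$

Then $\varphi$ is smooth with compact support, so $\rho$ is null with potential $\varphi$. On the support of $\rho$ we have $v(x)\le s_0+2\delta$ and $s\ge s_0+3\delta$. Hence Lemma 4 applies, and $\hat\rho$ is null with potential $\varphi$ on $B_v$.

By analyticity in $x$, the function $\varphi$ does not vanish identically over $U\cap\{v>s_0+4\delta\}$. Over this set its support lies in $B_v$. Thus $\hat\rho\ne0$.

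(ii) Let $T_v\mu=0$, and let $u$ be the potential of the lift. Given $(x,s)\in B_v$ with $s>0$, choose $s<s_1<s_2<v(x)$. Let $U$ be the component of $\{v>s_2\}$ containing $x$.

Translating the given cone along its axis, we obtain a cone $C\subset U$ such that $C\times(0,s_1)$ is at positive distance from the graph. On this set $u$ is bounded and $Hu=0$, and $u$ vanishes at level 0. By the theorem quoted, $u=0$ there. Lemma 1(iii) gives $u(x,s)=0$. This proves (3.1), and $\mu=0$ follows as before.

(iii) By (i), only sufficiency remains. For $p=1$, an unbounded highland contains a half-line. For $p\ge2$, let $v_\infty$ be the limit of $v$. If no highland is bounded, then $v\le v_\infty$, so every highland has level less than $v_\infty$. Being unbounded, it contains the exterior of a ball. In both cases (ii) applies. $\square$

**4. Additional results.**

(a) *The hypotheses of Theorem 2.* Lakes of $\tilde v$ have to be excluded. Suppose that $\tilde v$ has a lake $J$ of level $s$. Take any $\mu$ with compact support in $J$, and any $v$ with $\tilde v<v<s$ on that support. Start $Z$ from the lift of $\mu$ by $v$, and stop it on the graph of $\tilde v$. Its space component stays in $J$, and stopping preserves the mixture, by the martingale argument of Lemma 4. This gives $\tilde\mu\in\mathcal P(D)$ with $T_v\mu=T_{\tilde v}\tilde\mu$.

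For $p\ge2$ the condition on $\mu$ cannot be dropped either, even if neither function has a critical point. Write $y=(y_1,y_\perp)$, and let $R$ be the reflection $y_1\mapsto-y_1$. Near $D=\{|y|\le3\}$ put

$$v(y)=c+|y_\perp|^2-y_1+y_2\beta(y_1),\qquad\tilde v=v\circ R .$$

Here $c$ is large, and $\beta$ is smooth and nondecreasing, with $\beta=0$ on $(-\infty,0]$ and $\beta(1)=3$. Where $\partial_2v=0$ we have $\partial_1v=-1-\beta\beta'/2<0$, so there are no critical points.

For $y_1\ge0$ we have $\tilde v=c+|y_\perp|^2+y_1$. At $e=(1,1,0,\dots,0)$, therefore, $v=c+3$ and $\tilde v=c+2$.

Start $Z$ at $z=(e,c+3)$, and stop it when it meets the graph of $\tilde v$ or the hyperplane $y_1=0$. It stays over $D$. The law of the stopping point is $\sigma+\sigma_0$, with $\sigma$ on the graph and $\sigma_0$ on the hyperplane. So $\delta_z$ and $\sigma+\sigma_0$ have the same mixture.

Reflect this identity and subtract. We find that $\delta_z+R\sigma$ and $\delta_{Rz}+\sigma$ have the same mixture. These positive measures lie on the graphs of $v$ and $\tilde v$, respectively. The first has an atom over $e$, where $v\ne\tilde v$. After normalization they give the required counterexample.

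(b) *Angles at infinity.* Without a condition at infinity, no purely topological criterion is possible on $\mathbb R^p$ for $p\ge2$.

**PROPOSITION 1.** *Let $p\ge2$, and let $v\in\mathcal V$ have bounded second derivatives. If some highland $U$ lies in a circular cone of opening less than $90^\circ$, then $T_v$ is not injective on $\mathcal P(\mathbb R^p)$.*

PROOF. We combine the function $\exp(-\zeta^\alpha)$ of Escauriaza's example, reported in [9], with a series of Tychonoff type.

Choose coordinates such that $U\subset\{x_1\ge1,\ |x_\perp|\le x_1\tan\theta\}$ with $\theta<\pi/4$. Fix

$$\theta<\theta'<\pi/4,\qquad 2<\alpha<\pi/(2\theta'),\qquad 1<\gamma<2-2/\alpha .$$

Put $\zeta=x_1+ix_2$ and $f_0(\zeta)=\exp(-\zeta^\alpha)$. Then $|f_0|\le e^{-c|\zeta|^\alpha}$ for $|\arg\zeta|\le\theta'$.

Let $f_j$ be the primitive of $f_{j-1}$ which vanishes at infinity in this sector. Integration along rays gives

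$$|f_j(\zeta)|\le e^{-c|\zeta|^\alpha}\int_0^\infty\frac{r^{j-1}}{(j-1)!}e^{-cr^\alpha}dr\le C^jj!^{1/\alpha-1}e^{-c|\zeta|^\alpha}.$$

With $h$ as in the proof of Theorem 3(i), for the present $\gamma$, set

$$w(x,s)=\operatorname{Re}\sum_{j\ge0}\frac{(-\bar\zeta/2)^j}{j!}\,h^{(j)}(s)f_j(\zeta).$$

The $j$th term is at most $C(C|\zeta|)^jj!^{-q}e^{-c|\zeta|^\alpha}$ in modulus, where $q=2-\gamma-1/\alpha>1/\alpha$. Hence

$$|w|\le C\exp(C|\zeta|^{1/q}-c|\zeta|^\alpha).$$

Since $\Delta=4\partial_\zeta\partial_{\bar\zeta}$ on functions of $(x_1,x_2)$, termwise differentiation gives $Hw=0$. Also $\int w\,ds=\operatorname{Re}f_0\int h\,ds$, so $w\ne0$.

On $U$ we have $|x|\le C|\zeta|$. So $w$ decays there faster than any power of $|x|$, and by interior estimates so does $\nabla w$. The gradient of $v$ grows at most linearly. Therefore (3.5) defines a bounded integrable $\rho$ with potential $\varphi$, and the proof of Theorem 3(i) applies. $\square$

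For example, the functions

$$v(x)=2+\tanh\big(x_1-k\sqrt{1+|x_\perp|^2}\big),\qquad k>0,$$

differ from one another only by diffeomorphisms of $\mathbb R^p$. Yet the mixing distribution is identifiable for $k<1/\sqrt2$ and is not identifiable for $k>1$.

(c) *General curves in the scalar case.* For $p=1$ and curves in general position, the mean function need not be monotone. The sufficiency part below also follows from [10].

**PROPOSITION 2.** *Let $\lambda=(m,v):[0,1]\to\mathbb R\times(0,\infty)$ be smooth and injective. Suppose that the zeros of $v'$ are simple and interior, and that the values of $v$ at these zeros and at the two endpoints are all distinct. Then the mixtures of the laws $N(m(y),v(y))$ are identifiable if and only if $v$ takes no value three or more times.*

PROOF. Suppose that every value is taken at most twice. Let $F$ be the compact set whose section $F_s$ is the convex hull of the section of the curve at level $s$. By Lemma 1, it supports the potential of any null measure on the curve.

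If $(x,s)$ is on the curve, then $x$ is an endpoint of $F_s$. Since the zeros of $v'$ are simple, $F_{s-t}$ lies within distance $C\sqrt t$ of $F_s$. So $Z$, started at $(x,s)$, leaves $F$ at once by the zero–one law. Lemma 3 gives identifiability.

Now suppose that some value is taken three times. At most one of the three points is critical or an endpoint. Hence some nearby regular level $s_0$ is also attained at least three times, say at consecutive points $y_1<y_2<y_3$. Reversing the parameter if necessary, assume that $v<s_0$ on $(y_2,y_3)$. Near level $s_0$ we have three disjoint branches $x=a_i(s)$ through the points $\lambda(y_i)$.

Let $K=\lambda([y_2-\eta,y_3+\eta])$, with $\eta>0$ small. For $r$ near $s_0$, the part of $K$ below level $r$ forms a Jordan curve with the horizontal segment from $a_2(r)$ to $a_3(r)$. A process started inside this segment must therefore meet $K$. Stopping it there preserves the mixture.

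If $a_1$ lies between $a_2$ and $a_3$, the point mass at $\lambda(y_1)$ thus has the same mixture as a probability measure on $K$.

Otherwise apply Lemma 5, with $\Phi_s$ following the three branches. Take for $J$ the interval between $a_2$ and $a_3$, and for $I$ the interval between $a_1$ and the nearer of these two. Sweeping $\rho$ onto $K$ gives a null measure on the curve. It is nonzero, because $\kappa\ne0$ lies on the first branch, away from $K$. $\square$

**5. Concluding remarks.** For a compact domain without holes and a smooth variance function with finitely many critical values, uniqueness in (1.1) can be read off a contour map of $v$. Failure is not exceptional. It occurs for analytic variance functions arbitrarily close to a constant, and it then affects every mixing density bounded away from zero. When $v$ is unknown, it can be recovered together with any nowhere smooth $\mu$, provided the search is confined to $\mathcal V_0(D)$.

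A linear change of variables extends the results to covariances $v(y)\Sigma_0$, with $\Sigma_0$ a fixed positive definite matrix. A mean function which is a known diffeomorphism of $\mathbb R^p$ can be absorbed into the index.

Several cases are not settled here. They include general covariance functions, domains with holes, and functions that are not nested but have infinitely many critical values. On $\mathbb R^p$, $p\geq2$, there also remain the highlands covered neither by Theorem 3 nor by Proposition 1. The proof of Theorem 3(ii) applies to any circular cone with the backward uniqueness property, so in the plane $\theta_0$ may be lowered to about $95^\circ$ by [12].
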